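\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Minimax Regret for Strongly Convex Online Optimization with Two-Point Bandit Feedback against a Partially Anticipating Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex online optimization with two-point bandit feedback when the adversary learns something about the current query direction before it chooses the loss. The logarithmic regret bounds of Agarwal, Dekel, and Xiao (2010) and Ye (2026) assume that it learns nothing. We pass the direction through an arbitrary known channel, whose output only the adversary sees, and ask which channels are harmless and what the others cost.

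For every channel, we determine the minimax regret at confidence $1-1/T$ in terms of one modulus of continuity, up to factors independent of the channel and the horizon $T$. When the set of directions is finite, the possible rates, up to logarithms, form a discrete hierarchy:
\[
T,\quad T^{1/3},\quad T^{1/7},\quad\dots,\quad T^{1/(2^{k+1}-1)},\quad\dots,\quad \log T .
\]
A finite elimination procedure identifies the rate, and every rate occurs in every dimension $d\ge2$. For rotation-invariant channels only the two extremes occur, and regret is logarithmic exactly when the adversary's posterior on a uniform direction has isotropic second moment. Thus a copy of the direction in Gaussian noise forces linear regret however large the noise is, whereas a list of $d$ orthogonal candidates is harmless.
\end{abstract}

\section{Introduction}

In online convex optimization with two-point bandit feedback, a learner picks a center $x_t$ in a convex set $\cK\subset\R^d$ and evaluates an adversarial loss $\ell_t$ at two points $x_t^\pm$ on either side of it. The two values give the slope of $\ell_t$ along one direction $u_t$. One slope can stand in for the gradient because $\ell_t$ is chosen in ignorance of $u_t$. An adversary that knew $u_t$ could put the gradient in $u_t^\perp$ and never be noticed.

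Write
\[
A_T:=\sum_{t=1}^T\frac{\ell_t(x_t^+)+\ell_t(x_t^-)}2,\qquad L_T(x):=\sum_{t=1}^T\ell_t(x).
\]
Ye~\cite{Ye} separates three notions of performance: the pseudo-regret $\E A_T-\min_x\E L_T(x)$, the regret $A_T-L_T(x)$ against a fixed comparator, and the realized regret $A_T-\min_xL_T(x)$. For strongly convex losses, Agarwal, Dekel, and Xiao~\cite{ADX} bounded the first by $O(\log T)$, and Ye bounded the other two by $O(\log(T/\delta))$ with probability $1-\delta$. Both proofs require a \emph{non-anticipating} adversary, which may see $x_t$ but has no information about $u_t$.

We ask how much of this hypothesis is needed. Before choosing $\ell_t$, our adversary receives a signal $s_t\sim W(\cdot\mid u_t)$. The learner knows the channel $W$ but does not see the signal. It may change both its estimator and the law of its directions to suit $W$.

A small example shows that the answer can lie strictly between $\log T$ and $T$. Let $d=2$, let the directions be $e_1,e_2,-e_2$, and let the signal be a bit that equals $1$ with probability $0,\frac12,1$, respectively. Suppose that the adversary answers the bit $s$ with the gradient $m(s)$. Along $e_1$ the learner always faces $m(0)$ and sees its first coordinate. The second coordinate equals twice the mean slope along $e_2$ plus the mean slope along $-e_2$. However, those two directions expose the learner to $m(1)$, whose first coordinate is never observed. Using them with frequency $\gamma$ gives bias of order $\gamma$ and variance of order $1/\gamma$. Balancing $\gamma^2T$ against $1/\gamma$ suggests regret $T^{1/3}$. We prove that this rate is optimal and that it is one step of an infinite hierarchy.

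\paragraph{Our contributions.}
\begin{enumerate}
\item We attach a modulus $\omega$ to every channel. For large $T$ and $e^{-T}\le\delta\le1/T$, the minimax regret at confidence $1-\delta$ is $\Theta\bigl(T\omega(T/\log(1/\delta))\bigr)$, for both fixed and realized comparators. The pseudo-regret is $T\omega(T)$ up to a logarithmic factor and an additive constant (Theorem~\ref{thm:main}).
\item We classify all channels on finite direction sets. The regret is logarithmic or has exponent $1/(2^{k+1}-1)$ for an explicitly defined integer $k\ge0$, and every case occurs (Theorem~\ref{thm:finite}). On infinite direction sets, every exponent in $(0,1]$ occurs (Lemma~\ref{lem:continuum}).
\item For rotation-invariant channels, we prove that regret is logarithmic or linear, according to the second moment of the posterior (Corollary~\ref{cor:rot}).
\end{enumerate}

\paragraph{Proof overview.}
The modulus measures how large the mean gradient can be when the mean slopes seen by the learner are almost zero. Convex duality turns a bound on the modulus into a gradient estimator with small bias and variance. This estimator can have heavy tails, so we truncate it separately for each comparator. Strong convexity then absorbs both the bias and the martingale terms.

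For the lower bound, we first construct a fictitious adversary that knows $u_t$ and tilts the gradient only in directions orthogonal to it. The learner cannot detect this tilt. We then show that a legal adversary, which knows only $s_t$, imitates the fictitious one at a small cost in $\chi^2$ divergence.

For finite direction sets, we repeatedly discard the directions whose use creates an undetectable bias. Each round of discarding contributes one square root to a recursion, which produces the exponents $1/(2^{k+1}-1)$.

\paragraph{Related work.}
Gradient estimation by smoothing in bandit optimization goes back to Flaxman, Kalai, and McMahan~\cite{FKM}. The dimension dependence of two-point methods was refined in~\cite{DJWW,Shamir,YYZ,Ye}, always with a direction independent of the current loss. At the other extreme, Agarwal, Dekel, and Xiao~\cite{ADX} handle an adversary that sees the queries, using $d+1$ evaluations of smooth losses. We know of no earlier regret bounds for two-point feedback between these extremes. Leakage of a player's action in zero-sum games is studied in~\cite{AEFT}, and gradient oracles with a prescribed bias--variance trade-off in~\cite{HPGS}.

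Our classification is in the spirit of the one for finite partial monitoring~\cite{BFPRS}, which has four rates. Here the learner's directions also change the losses against which the comparator is measured. Lattimore~\cite{Lat} found a finite game with exponent $4/7$ for Rustichini's regret, and a continuum of exponents for infinite games.

Several tools are borrowed. Moduli of continuity and their duality with linear estimators come from~\cite{DL,Don,JN}. The absorption of martingale terms into curvature follows Ye~\cite{Ye}. We also use the two smoothing scales of~\cite{DJWW}, Catoni's truncation~\cite{Cat}, and exponential weights on quadratic surrogates as in~\cite{HEK}. The elimination procedure resembles facial reduction, and its repeated square roots parallel Sturm's error bounds~\cite{Sturm}.

\section{Notation and Preliminaries}

\subsection{Notation}

Let $d\ge2$ and $T\ge2$. We write $\cB$ for the Euclidean unit ball, $\Sph$ for its boundary, and $P_u=I-uu^\top$. The domain $\cK$ is compact and convex, with $r\cB\subseteq\cK\subseteq D\cB$ for some $r,D>0$.

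\begin{assumption}
Every loss is $G$-Lipschitz and $\mu$-strongly convex on $\cK$, where $\mu>0$ and $G\ge2\mu D$.
\end{assumption}

For upper bounds, the last condition can always be met by increasing $G$. A \emph{channel} consists of a nonempty Borel set $U\subseteq\Sph$ of directions, a standard Borel space $\cS$ of signals, and a Markov kernel $W$ from $U$ to $\cS$.

\begin{assumption}[Partially anticipating adversary]
Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner announces a center $x_t\in\cK$.
\item It privately draws $u_t\in U$, a radius $\alpha_t>0$, and a dither $v_t$ with $\norm{v_t}\le D/T^2$, such that $x_t^\pm:=x_t+v_t\pm\alpha_tu_t\in\cK$.
\item A signal $s_t\sim W(\cdot\mid u_t)$ is drawn with fresh randomness. The adversary chooses $\ell_t$ using the complete history of earlier rounds, $x_t$, $s_t$, and its own coins.
\item The learner observes $\ell_t(x_t^+)$ and $\ell_t(x_t^-)$.
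\end{enumerate}
A learner is a sequence of Markov kernels that produce each choice from its earlier choices and observations.
\end{assumption}

With a constant signal and no dither, this is the protocol of~\cite{Ye}. We use the dither only to smooth nondifferentiable losses. The lower bounds remain valid if it is forbidden.

Let $\cR_T(\delta)$ be the infimum of all $B$ for which some learner guarantees $\Pr(A_T-\min_xL_T(x)>B)\le\delta$ against every adversary. Define $\cR_T^{\rm fix}(\delta)$ in the same way, requiring instead $\Pr(A_T-L_T(x)>B)\le\delta$ for each fixed $x\in\cK$. Let $\overline\cR_T$ be the minimax pseudo-regret.

\subsection{Preliminaries}

A \emph{response} is a measurable map $m:\cS\to\cB$. It represents the normalized gradient with which the adversary answers each signal. Its \emph{field} is
\[
\bar m(u):=\int m(s)\,W(ds\mid u),\qquad u\in U .
\]
If directions have law $\nu$, the mean gradient is $\int\bar m\,d\nu$, while the mean slope along $u$ is $\ip{u}{\bar m(u)}$.

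\begin{definition}[Modulus]
For a probability measure $\nu$ on $U$ and a real $n>0$, call $m$ \emph{$(\nu,n)$-quiet} if $\int\ip{u}{\bar m(u)}^2d\nu(u)\le1/n$. Set
\[
\omega_\nu(n):=\sup\Bigl\{\norm{\textstyle\int\bar m\,d\nu}^2:\ m\text{ is $(\nu,n)$-quiet}\Bigr\},\qquad
\omega(n):=\inf_\nu\omega_\nu(n).
\]
\end{definition}

Considering constant responses and rescaled responses gives
\begin{equation}\label{eq:mono}
\min\{1,1/n\}\le\omega(n)\le1,\qquad \omega(n)\text{ is nonincreasing},\qquad n\omega(n)\text{ is nondecreasing}.
\end{equation}

The usual two-point estimator multiplies the observed slope by $d\cdot u$. The next lemma supplies a replacement for this weight.

\begin{lemma}\label{lem:dual}
For every $n\ge1$ there are a probability measure $\nu$ on $U$ and a measurable $\phi:U\to\R^d$ such that $\int\norm\phi^2d\nu\le2dn\omega(n)$ and, for every response $m$,
\[
\norm{\int\bigl(\bar m(u)-\phi(u)\ip{u}{\bar m(u)}\bigr)\,d\nu(u)}^2\le2d\,\omega(n).
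\]
\end{lemma}

\begin{proof}
Put $w=2\omega(n)$ and choose $\nu$ with $\omega_\nu(n)\le w$. Fix a coordinate $i$. Let $Y\subset\R\times L^2(\nu)$ be the set of pairs $(a,f)$ with $a=\int\bar m_i\,d\nu$ and $f(u)=\ip{u}{\bar m(u)}$ for some response $m$. This set is convex and symmetric. Dividing $m$ by $\max\{1,\sqrt n\norm f_2\}$ makes it quiet, so $a\le\sqrt w\max\{1,\sqrt n\norm f_2\}$. Balls in $L^2(\nu)$ are weakly compact, so Lemma~\ref{lem:sion} gives
\[
\min_{\norm{\phi_i}_2\le\sqrt{nw}}\ \sup_{(a,f)\in Y}\Bigl(a-\int\phi_if\,d\nu\Bigr)
=\sup_{(a,f)\in Y}\bigl(a-\sqrt{nw}\,\norm f_2\bigr)\le\sqrt w .
\]
By symmetry, a minimizer $\phi_i$ also bounds the absolute value by $\sqrt w$. Sum the squares over $i$.
\end{proof}

Set $\cK'=(1-T^{-2})\cK$, $\beta=r/(2T^2)$, and $\alpha=\beta/(dT)$. Convexity gives $\cK'+2\beta\cB\subseteq\cK$. To \emph{probe} $x_t\in\cK'$ at level $n$, take $(\nu,\phi)$ from Lemma~\ref{lem:dual}, draw $u_t\sim\nu$, draw $v_t$ independently and uniformly from $\beta\cB$, use the radius $\alpha$, and form
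\begin{equation}\label{eq:g}
g_t:=\frac{\ell_t(x_t^+)-\ell_t(x_t^-)}{2\alpha}\,\phi(u_t).
\end{equation}

Let $\hat\ell_t(x)$ be the average of $\ell_t$ over $x+\beta\cB$, for $x\in\cK'+\alpha\cB$. This function is $G$-Lipschitz and $\mu$-strongly convex, and $\ell_t\le\hat\ell_t\le\ell_t+G\beta$. Its gradient is $(d/\beta)\E[\ell_t(x+\beta z)z]$ with $z$ uniform on $\Sph$~\cite{FKM}, and is therefore $(dG/\beta)$-Lipschitz. Put $h_t:=\nabla\hat\ell_t(x_t)$. For $x\in\cK$ and $x'\in\cK'$ with $\norm{x-x'}\le2D/T$, a learner that probes in every round satisfies
\begin{equation}\label{eq:red}
A_T-L_T(x)\le\sum_{t=1}^T\Bigl(\ip{h_t}{x_t-x'}-\frac\mu2\norm{x_t-x'}^2\Bigr)+4GD .
\end{equation}
Indeed, the regret of round $t$ exceeds $\hat\ell_t(x_t)-\hat\ell_t(x')$ by at most $G(\alpha+2\beta+2D/T)$.

Finally, fix a $(D/T)$-net $\cN\subset\cK'$ of $\cK'$ with $|\cN|\le(3T)^d$, and let $\psi(a)=\max\{-1,\min\{1,a\}\}$.

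\begin{algorithm}[t]
\caption{Truncated exponential weights with two queries per round}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a level $n\in[1,T]$.
\STATE Set $V=2dn\omega(n)$, $\eta=\mu/(16G^2V)$, $\kappa=\eta^2G^2V$, and $w_1(x)=1$ for $x\in\cN$.
\FOR{$t=1,\dots,T$}
\STATE Announce $x_t=\sum_{x\in\cN}w_t(x)x\big/\sum_{x\in\cN}w_t(x)$.
\STATE Probe $x_t$ at level $n$ and form $g_t$ by Eq.~\eqref{eq:g}.
\STATE Set $w_{t+1}(x)=w_t(x)\exp\bigl(\psi(\eta\ip{g_t}{x_t-x})-2\kappa\norm{x_t-x}^2\bigr)$ for $x\in\cN$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Theorem~\ref{thm:main} reduces the game to the modulus. Theorem~\ref{thm:finite} and Corollary~\ref{cor:rot} evaluate the modulus for two classes of channels.

\begin{theorem}\label{thm:main}
There are $c\in(0,1/2]$ and $C>0$, depending only on $d,G,\mu,r,D$, such that the following holds for every channel and every $T\ge2$. If $e^{-T}\le\delta\le c$, then
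\begin{equation}\label{eq:hp}
c\,T\,\omega\Bigl(\frac T{\log(1/\delta)}\Bigr)\le\cR_T^{\rm fix}(\delta)\le\cR_T(\delta)\le\frac{300\,d^2G^2}\mu\,T\,\omega\Bigl(\frac T{\log(T/\delta)}\Bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:pseudo}
c\,T\omega(T)-C\le\overline\cR_T\le\frac{10\,dG^2}\mu\sum_{t=1}^T\omega(t)+4GD .
\end{equation}
\end{theorem}

When $\delta\le1/T$, the two values of $\omega$ in Eq.~\eqref{eq:hp} are within a factor of $2$ by Eq.~\eqref{eq:mono}. Likewise, $\sum_{t\le T}\omega(t)\le T\omega(T)\log(eT)$.

\begin{definition}[Depth]
Let $U$ be finite and $A\subseteq U$. A field is \emph{invisible on $A$} if $\ip{u}{\bar m(u)}=0$ for all $u\in A$. A nonnegative measure $\lambda$ supported in $A$ is \emph{balanced for $A$} if $\int\bar m\,d\lambda=0$ for every field invisible on $A$. Let $\Gamma(A)$ be the union of the supports of these measures. Set $U_0=U$ and $U_{j+1}=\Gamma(U_j)$. The \emph{depth} of the channel is $k=\sup\{j:U_j\ne\emptyset\}$.
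\end{definition}

The sets $U_j$ decrease, so either $k<|U|$ or $k=\infty$. When $\cS$ is finite, each step can be computed by linear programming.

\begin{theorem}[Finite direction sets]\label{thm:finite}
Let $U$ be finite and let the channel have depth $k$. Put $\theta_k=1/(2^{k+1}-1)$ and $\theta_\infty=0$. Then $\omega(n)=\Theta(n^{\theta_k-1})$ for $n\ge1$. Consequently, for $e^{-T}\le\delta\le\min\{c,1/T\}$, both $\cR_T^{\rm fix}(\delta)$ and $\cR_T(\delta)$ are
\[
\Theta\bigl(T^{\theta_k}\log^{1-\theta_k}(1/\delta)\bigr).
\]
As $T\to\infty$, the pseudo-regret is $\Theta(T^{\theta_k})$ if $k<\infty$ and $O(\log T)$ if $k=\infty$. The implied constants may depend on the channel. For every $d\ge2$, every depth $k\in\{0,1,2,\dots,\infty\}$ occurs.
\end{theorem}

The table lists the dependence on $T$, with $\delta=1/T$ in the high-probability column.

\begin{center}\small
\begin{tabular}{llll}
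\hline
Result & Channel & Pseudo-regret & High probability\\
\hline
\cite{ADX,Ye} & no signal & $O(\log T)$ & $O(\log T)$\\
Theorem~\ref{thm:main} & arbitrary & $O(\sum_{t\le T}\omega(t))$ & $\Theta(T\omega(T/\log T))$\\
Theorem~\ref{thm:finite} & finite $U$, depth $k<\infty$ & $\Theta(T^{\theta_k})$ & $\Theta(T^{\theta_k}\log^{1-\theta_k}T)$\\
Theorem~\ref{thm:finite} & finite $U$, infinite depth & $O(\log T)$ & $\Theta(\log T)$\\
Corollary~\ref{cor:rot} & invariant, isotropic posterior & $O(\log T)$ & $\Theta(\log T)$\\
Corollary~\ref{cor:rot} & any other invariant channel & $\Theta(T)$ & $\Theta(T)$\\
\hline
\end{tabular}
\end{center}

A channel with $U=\Sph$ is \emph{rotation-invariant} if the orthogonal group acts measurably on $\cS$ and, for every orthogonal $O$, the law $W(\cdot\mid Ou)$ is the image of $W(\cdot\mid u)$ under $O$.

\begin{corollary}[Rotation-invariant channels]\label{cor:rot}
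For such a channel, let $u$ be uniform, let $s\sim W(\cdot\mid u)$, and put
\[
M(s):=\E[uu^\top\mid s]-I/d,\qquad \chi:=\E\norm{M(s)}_F^2 .
\]
If $\chi=0$, then $\omega(n)\le d/n$ and $\cR_T(1/T)=\Theta(\log T)$. If $\chi>0$, then $\omega(n)\ge\chi^2/4$ for all $n$, and the minimax regret is linear in all three senses.
\end{corollary}

\begin{proof}
Suppose $\chi=0$ and let $\nu$ be uniform. For a quiet response $m$ and a unit vector $e$,
\[
\E\ip{e}{m(s)}=d\,\E\bigl[\ip eu\ip{u}{m(s)}\bigr]=d\,\E\bigl[\ip eu\ip{u}{\bar m(u)}\bigr]\le\sqrt{d/n}
\]
by Cauchy--Schwarz. Hence $\omega(n)\le d/n$.

Suppose $\chi>0$. The pair $(Ou,Os)$ has the law of $(u,s)$. We may therefore replace $M(s)$ by its Haar average $\int O^\top M(Os)O\,dO$ and assume that $M(Os)=OM(s)O^\top$ everywhere. The matrix $\bar M(u)=\int M(s)W(ds\mid u)$ is then symmetric, traceless, and invariant under the stabilizer of $u$. By equivariance, $\bar M(u)=a(uu^\top-I/d)$ for every $u$, with one constant $a$. Also
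\[
a(1-1/d)=\E\ip{u}{M(s)u}=\chi .
\]
Given any $\nu$, let $e$ be a unit eigenvector of $\int uu^\top d\nu$ with eigenvalue at most $1/d$. Since $\chi\le1$ and $\norm{M(s)}_{\rm op}\le1$, the map $m(s)=\frac12(\chi e-M(s)e)$ is a response. Its field is $\frac a2P_ue$, so it is quiet for every $n$, and $\norm{\int\bar m\,d\nu}\ge\frac a2(1-1/d)=\chi/2$. Theorem~\ref{thm:main} and Eq.~\eqref{eq:mono} give the regret bounds.
\end{proof}

For example, let $s=u+\sigma Z$ with $Z$ standard Gaussian and $\sigma>0$. Given $s$, the law of $\tau=|\ip{u}{s/\norm s}|$ is its law under a uniform $u$, reweighted by the increasing function $\cosh(\tau\norm s/\sigma^2)$. Hence $\E[\tau^2\mid s]>1/d$, and regret is linear for every $\sigma$. In contrast, let $s$ be a uniformly random orthonormal basis that contains $u$ in a uniformly random position. The adversary then lacks only $\log_2d$ bits about $u$, but $\chi=0$ and regret is logarithmic.

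\subsection{Detailed Proofs}

We begin with the upper bounds. In Lemmas~\ref{lem:est}--\ref{lem:ogd}, $\E_t$ denotes expectation given the earlier rounds, the center $x_t$, and the adversary's coins. The gradient $h_t$ remains random under $\E_t$, because it depends on $s_t$.

\begin{lemma}\label{lem:est}
A probe at level $n\in[1,T]$ satisfies
\[
\E_t\norm{g_t}^2\le2dG^2n\omega(n),\qquad \norm{\E_t[g_t-h_t]}^2\le8dG^2\omega(n).
\]
\end{lemma}

\begin{proof}
The difference quotient in Eq.~\eqref{eq:g} has absolute value at most $G$, which gives the first bound. Under $\E_t$, the loss is a function of $s_t$, so $h_t=Gm(s_t)$ for some response $m$. The dither is independent of $(u_t,s_t)$. Averaging the quotient over the dither gives
\[
\frac{\hat\ell_t(x_t+\alpha u_t)-\hat\ell_t(x_t-\alpha u_t)}{2\alpha},
\]
which is within $dG\alpha/\beta=G/T$ of $\ip{u_t}{h_t}$. Lemma~\ref{lem:dual} now yields
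\[
\norm{\E_t[g_t-h_t]}\le G\sqrt{2d\omega(n)}+\frac GT\sqrt{2dn\omega(n)}\le2G\sqrt{2d\omega(n)}.\qedhere
\]
\end{proof}

Only a second moment of $g_t$ is available. Truncation converts it into an exponential tail bound.

\begin{lemma}\label{lem:ew}
Let $\Lambda=\log(3|\cN|/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
A_T-\min_{x\in\cK}L_T(x)\le\frac{dG^2}\mu\,\omega(n)\,(8T+96n\Lambda)+4GD .
\]
\end{lemma}

\begin{proof}
For $x\in\cN$, write $\rho_t=\norm{x_t-x}$, $Z_t=\eta\ip{g_t}{x_t-x}$, and $S=\sum_t\rho_t^2$. By Lemma~\ref{lem:est} and $V\ge1$,
\[
\E_tZ_t^2\le\kappa\rho_t^2,\qquad|\E_tZ_t|\le2\eta GD\sqrt V\le\tfrac12 .
\]
The function $\psi$ is odd, and $e^{\psi(a)}\le1+a+a^2$ for all real $a$. Hence
\begin{equation}\label{eq:catoni}
\E_te^{\pm\psi(Z_t)}\le1\pm\E_tZ_t+\kappa\rho_t^2 .
\end{equation}
With the plus sign, the right side is at most $(1+\E_tZ_t)e^{2\kappa\rho_t^2}$. Thus $\E_tw_{t+1}(x)\le w_t(x)(1+\E_tZ_t)$. Since $\sum_xw_t(x)(x_t-x)=0$, the total weight is a supermartingale. By Markov's inequality, with probability at least $1-\delta/3$, every $x\in\cN$ satisfies
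\[
\sum_t\psi(Z_t)\le2\kappa S+\Lambda .
\]
Next apply Lemma~\ref{lem:exp} to $-\psi(Z_t)$, using Eq.~\eqref{eq:catoni}, and to $\eta\ip{h_t}{x_t-x}$, whose absolute value is at most $\eta G\rho_t\le\sqrt\kappa\rho_t$. By a union bound, with probability at least $1-2\delta/3$, every $x\in\cN$ satisfies
\begin{align*}
\sum_t\E_tZ_t&\le\sum_t\psi(Z_t)+\kappa S+\Lambda,\\
\eta\sum_t\ip{h_t}{x_t-x}&\le\eta\sum_t\ip{\E_th_t}{x_t-x}+\frac\kappa2S+\Lambda .
\end{align*}
Lemma~\ref{lem:est} and Young's inequality give
\begin{equation}\label{eq:bias}
\ip{\E_t[h_t-g_t]}{x_t-x}\le\frac\mu4\rho_t^2+\frac{8dG^2}\mu\omega(n).
\end{equation}
Combining these four bounds and using $\kappa/\eta=\mu/16$, we obtain
\[
\sum_t\ip{h_t}{x_t-x}\le\Bigl(\frac7{32}+\frac14\Bigr)\mu S+\frac{8dG^2}\mu T\omega(n)+\frac{3\Lambda}\eta .
\]
The coefficient of $S$ is less than $\mu/2$. Every point of $\cK$ lies within $2D/T$ of $\cN$, so Eq.~\eqref{eq:red} finishes the proof.
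\end{proof}

For pseudo-regret, projected gradient descent with the new estimator suffices.

\begin{lemma}\label{lem:ogd}
Let $x_1=0$, probe $x_t$ at level $t$, and set $x_{t+1}=\Pi_{\cK'}(x_t-2g_t/(\mu t))$, where $\Pi_{\cK'}$ is the Euclidean projection. This learner attains the upper bound in Eq.~\eqref{eq:pseudo}.
\end{lemma}

\begin{proof}
Fix $x\in\cK$, and put $x'=(1-T^{-2})x$ and $\rho_t=\norm{x_t-x'}$. The usual telescoping argument~\cite{HAK} gives
\[
\sum_t\ip{g_t}{x_t-x'}\le\sum_t\Bigl(\frac{\mu t}4(\rho_t^2-\rho_{t+1}^2)+\frac{\norm{g_t}^2}{\mu t}\Bigr)\le\sum_t\Bigl(\frac\mu4\rho_t^2+\frac{\norm{g_t}^2}{\mu t}\Bigr).
\]
Insert this into Eq.~\eqref{eq:red} and take expectations. Apply Lemma~\ref{lem:est} and Eq.~\eqref{eq:bias}, with $n=t$ and comparator $x'$. The terms in $\rho_t^2$ cancel, and round $t$ contributes at most $10dG^2\omega(t)/\mu$.
\end{proof}

We turn to the lower bounds. The first step shows that a constant fraction of the hidden mean gradient can be placed orthogonally to the query direction.

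\begin{lemma}\label{lem:select}
Fix $n\ge1$. To each $\nu$ one can assign, measurably in $\nu$, a $(\nu,n)$-quiet response $m$ with
\[
\norm{\int P_u\bar m(u)\,d\nu(u)}=\frac{\sqrt{\omega(n)}}8 .
\]
\end{lemma}

\begin{proof}
Every quiet response satisfies
\begin{equation}\label{eq:perp}
\norm{\int\bigl(\bar m(u)-P_u\bar m(u)\bigr)\,d\nu(u)}\le n^{-1/2}.
\end{equation}
If $n\omega(n)>4$, take a quiet $m$ with $\norm{\int\bar m\,d\nu}\ge\frac34\sqrt{\omega(n)}$. Otherwise take $m\equiv e/\sqrt n$, where $e$ is a unit eigenvector of $\int uu^\top d\nu$ with eigenvalue at most $1/2$. In both cases $\norm{\int P_u\bar m\,d\nu}\ge\sqrt{\omega(n)}/4$.

The response $\frac34m$ is therefore quiet with strict inequality, and the norm in the statement strictly exceeds $\sqrt{\omega(n)}/8$ for it. Fix a countable algebra that generates the Borel sets of $\cS$. The rational-valued simple responses over this algebra form a countable family, which is dense among responses in $L^1$ of every probability measure. Take the first member that satisfies both strict inequalities, and scale it down to obtain equality.
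\end{proof}

\paragraph{The adversary.}
Rescale the domain and the losses so that $\mu=r=1$. Fix a learner and a level $n\ge1$, and put
\[
\rho=\frac{\sqrt{\omega(n)}}{32d^2},\qquad\Delta=T\rho^2 .
\]
Let $\nu_t$ be the law of $u_t$ given the learner's transcript up to and including $x_t$. The adversary can compute this law. Let $m_t$ be the response assigned to $\nu_t$ by Lemma~\ref{lem:select}, and let $b_t=\int P_u\bar m_t(u)\,d\nu_t(u)$. Then $\norm{b_t}=4d^2\rho$.

For $e\in\{\pm e_1,\dots,\pm e_d\}$, define an adversary as follows. Put $\sigma_t=\operatorname{sign}\ip{b_t}e$, with $\operatorname{sign}0=0$. After seeing $s_t$, draw $\zeta_t\in\Sph$ with density $1+\frac12\sigma_t\ip\zeta{m_t(s_t)}$ relative to the uniform law. Draw an independent offset $c_t$ with density proportional to $\exp(-|c_t|/D)$. Play
\[
\ell_t(x)=\tfrac12\norm x^2-\ip{\zeta_t}{x-x_t}+c_t .
\]
This loss is $1$-strongly convex, with Lipschitz constant at most $D+1\le G$. The two observed values are determined by the learner's choices, the slope $\ip{\zeta_t}{u_t}$, and $o_t:=c_t-\ip{\zeta_t}{v_t}$.

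Let $\mathsf P_e$ be the law of $(x_t,u_t,\alpha_t,v_t,\zeta_t,o_t)_{t\le T}$, with the signals integrated out. Given the past and the learner's choices in round $t$, the density of $\zeta_t$ is
\[
p_t(\zeta)=1+\tfrac12\sigma_t\ip\zeta{\bar m_t(u_t)} .
\]
Define a second law $\mathsf Q_e$ with the same learner, in which $\zeta_t$ has density
\[
q_t(\zeta)=1+\tfrac12\sigma_t\ip\zeta{P_{u_t}\bar m_t(u_t)}
\]
and $o_t$, rather than $c_t$, is drawn independently from the offset law. This is the fictitious adversary that knows the queries.

\begin{lemma}\label{lem:imitate}
Under $\mathsf Q_e$, the law of the learner's transcript does not depend on $e$. Moreover,
\[
\E_{\mathsf P_e}\Bigl[\Bigl(\frac{d\mathsf Q_e}{d\mathsf P_e}\Bigr)^2\Bigr]\le\exp\Bigl(\frac2T+\frac T{2n}\Bigr).
\]
\end{lemma}

\begin{proof}
The isometry that fixes $u_t$ and negates $u_t^\perp$ preserves $\ip\zeta{u_t}$ and changes the sign of $q_t-1$. Under $\mathsf Q_e$, the slope therefore has the same conditional law as for a uniform $\zeta_t$, and $o_t$ is independent of it. This proves the first claim.

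For the second claim, note that $p_t\ge1/2$ and $|q_t-p_t|\le\frac12|\ip{u_t}{\bar m_t(u_t)}|$. Integrating over the sphere,
\[
\int\frac{q_t^2}{p_t}=1+\int\frac{(q_t-p_t)^2}{p_t}\le1+\tfrac12\ip{u_t}{\bar m_t(u_t)}^2 .
\]
The average of the right side over $u_t\sim\nu_t$ is at most $1+1/(2n)$. The two conditional densities of $o_t$ have ratio at most $\exp(1/T^2)$, since $\norm{v_t}\le D/T^2$. Multiply these conditional bounds over the $T$ rounds.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Let $n=T/\log(T/\delta)\le T$. If $n<1$, then $\omega(n)=1$, and the trivial bound $2GDT\le G^2T/\mu$ suffices. Otherwise apply Lemma~\ref{lem:ew}, using $\Lambda\le3d\log(T/\delta)$, $4GD\le2G^2/\mu$, and $T\omega(n)\ge1$. Lemma~\ref{lem:ogd} gives the pseudo-regret bound.

\emph{A pathwise lower bound.} Use the adversary above and the comparator $\rho e\in\cK$. Put $y_t=\rho e-x_t$ and
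\[
\Psi_e:=\sum_{t=1}^T\Bigl(\frac14\norm{x_t}^2-\rho^2+\frac{\sigma_t}{2d}\ip{b_t}{y_t}\Bigr).
\]
By convexity, the learner pays at least $\ell_t(x_t)-GD/T^2$ in round $t$. Since $\norm{y_t}^2\le2\rho^2+2\norm{x_t}^2$,
\begin{equation}\label{eq:path}
A_T-L_T(\rho e)\ge\Psi_e+\sum_{t=1}^T\Bigl(\Bigl\langle\zeta_t-\frac{\sigma_tb_t}{2d},y_t\Bigr\rangle+\frac18\norm{y_t}^2\Bigr)-GD .
\end{equation}
Each $\Psi_e$ is a function of the learner's transcript. Fix a transcript and average over the $2d$ choices of $e$. The term $\sigma_t\ip{b_t}{x_t}$ is odd in $e$ and cancels. The term $\sigma_t\ip{b_t}e$ averages to $\norm{b_t}_1/d\ge4d\rho$. Hence
\begin{equation}\label{eq:avg}
\frac1{2d}\sum_e\Psi_e\ge\Delta\qquad\text{for every transcript.}
\end{equation}

\emph{High probability.} Take $n=T/\log(1/\delta)\ge1$. By Eq.~\eqref{eq:avg} and Lemma~\ref{lem:imitate}, some $e$ satisfies $\mathsf Q_e(\Psi_e\ge\Delta)\ge1/(2d)$. Under $\mathsf Q_e$, the mean of $\zeta_t$ given the earlier rounds and $x_t$ is $\sigma_tb_t/(2d)$. Apply Lemma~\ref{lem:exp} to $-\frac14\ip{\zeta_t}{y_t}$. It shows that the sum in Eq.~\eqref{eq:path} is at least $-4\log(4d)$, except with probability $1/(4d)$. The event
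\[
\mathcal E:=\{A_T-L_T(\rho e)\ge\Delta-4\log(4d)-GD\}
\]
thus has $\mathsf Q_e(\mathcal E)\ge1/(4d)$. By Cauchy--Schwarz and Lemma~\ref{lem:imitate},
\[
\mathsf P_e(\mathcal E)\ge(4d)^{-2}\exp(-1)\sqrt\delta .
\]
Also, $\Delta\ge\log(1/\delta)/(32d^2)^2$ by Eq.~\eqref{eq:mono}. For $\delta$ below a constant, $\mathsf P_e(\mathcal E)>\delta$ and the regret on $\mathcal E$ is at least $\Delta/2$. This proves Eq.~\eqref{eq:hp}.

\emph{Pseudo-regret.} Take $n=C_0T$, where $C_0$ depends only on $d$. We may assume $T\ge C_0$: for smaller $T$, repeating one loss gives nonnegative pseudo-regret, and we can enlarge $C$. Total variation distance is at most the square root of the $\chi^2$ divergence. For large $C_0$, Lemma~\ref{lem:imitate} therefore gives $\operatorname{TV}(\mathsf P_e,\mathsf Q_e)\le1/(46d^3)$.

Under $\mathsf P_e$, the conditional mean of $\zeta_t$ is within $n^{-1/2}/(2d)$ of $\sigma_tb_t/(2d)$, by Eq.~\eqref{eq:perp}. Young's inequality in Eq.~\eqref{eq:path} gives
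\[
\E_{\mathsf P_e}[A_T-L_T(\rho e)]\ge\E_{\mathsf P_e}\Psi_e-1-GD .
\]
Each summand of $\Psi_e$ is at least $\frac14\norm{x_t}^2-2d\rho\norm{x_t}-(1+2d)\rho^2\ge-7d^2\rho^2$. Thus $\Psi_e':=\min\{\Psi_e,16d^3\Delta\}$ takes values in an interval of length at most $23d^3\Delta$. Eq.~\eqref{eq:avg} also holds for $\Psi_e'$, because a single truncated term makes the average at least $8d^2\Delta-7d^2\Delta$. The transcript law under $\mathsf Q_e$ is the same for all $e$, so
\[
\frac1{2d}\sum_e\E_{\mathsf P_e}\Psi_e\ge\frac1{2d}\sum_e\E_{\mathsf Q_e}\Psi_e'-\frac\Delta2\ge\frac\Delta2 .
\]
Since $\omega(C_0T)\ge\omega(T)/C_0$, some $e$ gives the lower bound in Eq.~\eqref{eq:pseudo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Constants in this proof depend on the channel. The fields form a symmetric convex subset of the finite-dimensional space $(\R^d)^U$. Every element of their span $\mathcal V$ is therefore a multiple of a field.

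\emph{Upper bound on $\omega$.} Let $\nu_0$ be uniform on $U$. Sums of balanced measures are balanced, so for $1\le j\le k$ there is a probability measure $\nu_j$ with support exactly $U_j$ that is balanced for $U_{j-1}$. On $\mathcal V$, the linear map $f\mapsto\int f\,d\nu_j$ vanishes on the kernel of $f\mapsto(\ip{u}{f(u)})_{u\in U_{j-1}}$. Hence every response satisfies
\begin{equation}\label{eq:factor}
\norm{\int\bar m\,d\nu_j}\le C_1\max_{u\in U_{j-1}}|\ip{u}{\bar m(u)}| .
\end{equation}
If $k=\infty$, then $U_j=U_{j-1}$ for some $j$, and Eq.~\eqref{eq:factor} gives $\omega_{\nu_j}(n)=O(1/n)$. This matches Eq.~\eqref{eq:mono}.

If $k<\infty$, put $B=n^{\theta_k}$ and $\gamma_j=B^{1-2^{k-j}}$ for $0\le j\le k$. Then
\[
\gamma_j\le\gamma_k=1,\qquad\gamma_0^2=B/n,\qquad\gamma_j^2/\gamma_{j-1}=B\quad(j\ge1).
\]
Let $\nu$ be the probability measure proportional to $\sum_j\gamma_j\nu_j$. Each point of $U_{j-1}$ has mass $\Omega(\gamma_{j-1})$. For a $(\nu,n)$-quiet response, the maximum in Eq.~\eqref{eq:factor} is thus $O((n\gamma_{j-1})^{-1/2})$. It follows that
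\[
\norm{\int\bar m\,d\nu}\le\gamma_0+\sum_{j=1}^kO\Bigl(\frac{\gamma_j}{\sqrt{n\gamma_{j-1}}}\Bigr)=O\bigl(\sqrt{B/n}\bigr).
\]

\emph{Lower bound on $\omega$.} Let $k<\infty$, fix any $\nu$, and put $J=n\omega_\nu(n)\ge1$. Define
\[
\pi_j:=\max\{\nu(U\setminus U_j),1/n\},\qquad\text{so that }\pi_0=1/n\text{ and }\pi_{k+1}=1 .
\]
For each $j\le k$, fix finitely many fields $f_1,\dots,f_p$ that are invisible on $U_j$ and span all such fields. These do not depend on $\nu$. Since $\int\ip{u}{f_i(u)}^2d\nu\le\pi_j$, the field $f_i/\sqrt{n\pi_j}$ comes from a quiet response. Therefore
\[
\norm{\int f_i\,d\nu}\le\sqrt{J\pi_j},\qquad\text{and also}\qquad\nu(U\setminus U_j)\le\pi_j\le\sqrt{J\pi_j}.
\]
The measures balanced for $U_j$ are the nonnegative solutions of the linear system $\lambda(U\setminus U_j)=0$, $\int f_i\,d\lambda=0$ for all $i$. By Lemma~\ref{lem:hoffman}, $\nu$ is within $\ell_1$-distance $O(\sqrt{J\pi_j})$ of such a measure. That measure is supported in $U_{j+1}$. Since also $1/n\le\sqrt{J\pi_j}$, there is $H\ge1$, independent of $\nu$ and $n$, with
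\[
\pi_{j+1}\le H\sqrt{J\pi_j}\qquad(0\le j\le k).
\]
The numbers $z_j=\pi_j/(H^2J)$ satisfy $z_{j+1}^2\le z_j$. Thus $z_{k+1}^{2^{k+1}}\le z_0$, which says that $(H^2J)^{2^{k+1}-1}\ge n$. Hence $\omega_\nu(n)\ge H^{-2}n^{\theta_k-1}$ for every $\nu$.

The regret bounds follow from Theorem~\ref{thm:main}. Lemma~\ref{lem:examples} constructs channels of every depth.
\end{proof}

\section{Conclusion}

For a known channel, logarithmic two-point regret at confidence $1-1/T$ holds exactly when $n\omega(n)$ is bounded. Non-anticipation is one sufficient condition. Some very informative signals also meet this criterion, while some arbitrarily noisy ones force linear regret. With finitely many directions, the only intermediate exponents are $1/3,1/7,1/15,\dots$.

Our bounds do not determine the dependence on the dimension. For constant $\delta$, the two sides of Eq.~\eqref{eq:hp} can differ by a logarithmic factor. Algorithm~\ref{alg} also uses a net of size $T^{O(d)}$, and we do not know an efficient method that attains its high-probability bound for every channel.

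\appendix

\section{Useful Lemmas}

\begin{lemma}[Sion~\cite{Sion}, affine case]\label{lem:sion}
Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. If $F:X\times Y\to\R$ is affine and continuous in each variable separately, then $\min_X\sup_YF=\sup_Y\min_XF$.
\end{lemma}

\begin{lemma}[Hoffman~\cite{Hof}]\label{lem:hoffman}
For every real matrix $M$ there is a constant $H_M$ with the following property. For every vector $\nu\ge0$ there is $\lambda\ge0$ with $M\lambda=0$ and $\norm{\nu-\lambda}_1\le H_M\norm{M\nu}_\infty$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $(X_t)$ be adapted to $(\mathcal F_t)$, and suppose that $\E[e^{X_t}\mid\mathcal F_{t-1}]\le e^{a_t}$ for predictable $a_t$. With probability at least $1-\delta$,
\[
\sum_{t=1}^TX_t\le\sum_{t=1}^Ta_t+\log(1/\delta).
\]
If $|X_t|\le B_t$ for predictable $B_t$, one may take $a_t=\E[X_t\mid\mathcal F_{t-1}]+B_t^2/2$.
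\end{lemma}

\begin{proof}
The variable $\exp\sum_t(X_t-a_t)$ has mean at most $1$, so Markov's inequality applies. The last assertion is Hoeffding's lemma.
\end{proof}

\section{Proofs Related to the Attainable Exponents}

\begin{lemma}\label{lem:examples}
For every $d\ge2$ and $k\in\{0,1,\dots,\infty\}$, there is a channel of depth $k$ with finitely many directions and signals. It extends to a channel on all of $\Sph$ whose modulus differs by a factor of at most $16$.
\end{lemma}

\begin{proof}
For $k=\infty$, take a basis of unit vectors and a constant signal. The only invisible field is zero, so $\Gamma(U)=U$.

For finite $k$, take distinct hyperplanes $H_0,\dots,H_k$ through the origin. Choose pairwise disjoint sets of unit vectors $E_0,\dots,E_k$ and $E_0',\dots,E_{k-1}'$, such that $E_j$ and $E_j'$ are bases of $H_j$. When $d=2$, this means $E_j'=-E_j$. Put $E_k'=\emptyset$. A direction in $E_j$ emits the signal $j$. A direction in $E_j'$ emits $j$ or $j+1$ with equal probability.

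We show by induction that $U_j=\bigcup_{i\ge j}(E_i\cup E_i')$. A field is invisible on this set exactly when
\[
m(i)\perp H_i\quad(j\le i\le k),\qquad m(i+1)\perp H_i\quad(j\le i<k).
\]
Since $H_i+H_{i+1}=\R^d$, this says that $m(i)=0$ for $i>j$ and $m(j)\in H_j^\perp$. The field then equals $m(j)$ on $E_j$, equals $m(j)/2$ on $E_j'$, and vanishes on the rest of $U_j$. A nonnegative measure on $U_j$ is therefore balanced exactly when it avoids $E_j\cup E_j'$. This completes the induction and shows that the depth is $k$.

To extend the channel, let each $u\notin U$ emit a new signal that identifies $u$. The modulus cannot increase. Suppose $\nu$ has mass at least $1/2$ outside $U$. Use the response that equals $P_ue$ on the new signal $u$ and zero on the old signals. It is quiet for all $n$, and $\norm{\int\bar m\,d\nu}\ge1/4$ for a suitable unit vector $e$. Otherwise, take any response that is quiet for $\nu(\cdot\mid U)$ and extend it by zero. It is quiet for $\nu$ and retains at least half of its mean. In both cases the new $\omega_\nu(n)$ is at least $\omega(n)/16$.
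\end{proof}

The last lemma shows that the gaps between exponents in Theorem~\ref{thm:finite} require finiteness.

\begin{lemma}\label{lem:continuum}
Let $a\ge1$ and $U=\{u\in\Sph:|u_d|\le1/2\}$, where $u_d$ is the last coordinate. Let the signal be $u$ with probability $|u_d|^a$, and a blank symbol $\bot$ otherwise. Then $\omega(n)=\Theta(n^{1/a-1})$, and hence $\overline\cR_T=\Theta(T^{1/a})$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $h=\frac12n^{-1/(2a)}$. For the upper bound, let $\nu$ be uniform on $\{|u_d|=h\}$, so that $\int uu^\top d\nu\succeq(h^2/d)I$. On this set, $\norm{\bar m(u)-m(\bot)}\le2h^a\le n^{-1/2}$. A quiet response therefore has $\norm{m(\bot)}\le2\sqrt{d/n}/h$. Hence $\omega_\nu(n)=O(1/(nh^2))=O(n^{1/a-1})$.

For the lower bound, put $\epsilon=h^{a-1}/2$. On a signal $u$ with $|u_d|\ge h$, set $m=\epsilon(e_d-|u_d|^{-a}u_du)$. On every other signal, set $m=\epsilon e_d$. Then $\norm m\le1$ and
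\[
\bar m(u)=\epsilon\bigl(e_d-u_du\,\mathbf 1\{|u_d|\ge h\}\bigr).
\]
For every $u\in U$, we have $|\ip{u}{\bar m(u)}|\le\epsilon h\le n^{-1/2}$ and $\ip{e_d}{\bar m(u)}\ge3\epsilon/4$. Thus $\omega_\nu(n)\ge(3\epsilon/4)^2=\Omega(n^{1/a-1})$ for every $\nu$. Eq.~\eqref{eq:pseudo} gives the regret.
\end{proof}

\end{document}
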